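\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{A heat-equation proof of convergence for quasistatic dynamics in mean-field two-player zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ma and Ying on entropy regularized zero-sum games on a compact manifold: from any initial measure and at any temperature, the quasistatic Wasserstein gradient flow has a unique solution, which converges to the unique mixed Nash equilibrium. A change of unknown turns the flow into a heat equation with a bounded potential. One comparison inequality for this equation yields existence, uniqueness, and two-sided bounds on the density. The trajectory is then Cauchy in $L^2$, and its limit is the equilibrium. The proof relies only on textbook facts about the Laplacian. It uses no optimal transport, stochastic calculus, or logarithmic Sobolev inequality.
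\end{abstract}

\section{Introduction}
Two-player zero-sum games model several learning problems, including the training of generative adversarial networks. When the payoff $K(x,y)$ is not convex-concave, one looks for an equilibrium in mixed strategies, that is, in probability distributions $p$ and $q$. \citet{ma2022} proposed a quasistatic dynamics for the entropy regularized version of this problem, in which $p$ follows a Wasserstein gradient flow and $q$ is at every instant the best response to $p$. Their main theorem (Theorem 5 there) says that this dynamics is well posed and converges to the Nash equilibrium from every initial distribution.

The reason for convergence is that a convex free energy decreases along the flow. Most of the work in a proof goes elsewhere. The flow has to be constructed from a possibly singular measure, and it has to be regular enough for the entropy to be differentiated. An equilibrium has to be produced. Finally, small dissipation has to force the state to be near that equilibrium. Existing proofs use separate tools for these tasks.

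In this paper, we handle them together. The first player moves in the potential $\Psi_t(x)=\int K(x,y)q_t(y)dy$. The second player sees $p_t$ only through integrals of the smooth kernel $K$, so the \emph{time} derivative of $\Psi_t$ is bounded by a constant, however singular $p_t$ is. It follows that $w_t=e^{\beta\Psi_t/2}p_t$, where $\beta$ is the inverse temperature, solves a heat equation with a bounded potential and no drift. Such an equation is solved by an exponential series, and its solution is monotone in the potential.

Our contributions are the following.
\begin{enumerate}
\item We obtain well-posedness and the density bounds $M^{-1}\le p_t\le M$ from this monotonicity. Comparing two potentials gives a contraction, and comparing a potential with zero gives the bounds.
\item We deduce the full theorem by showing that the trajectory is Cauchy in $L^2$. The equilibrium is obtained as the limit, so no minimization or fixed-point problem has to be solved for it. A few more lines give an exponential rate that is uniform over all initial measures.
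\end{enumerate}

\section{Related work}
Existence and uniqueness of the regularized equilibrium were proved by \citet{domingo2020}. \citet{ma2022} identified the quasistatic dynamics as the gradient flow of a convex free energy, which we also use. They construct a minimizer by the direct method and the flow by the scheme of \citet{jordan1998}, to which they also refer for regularity and uniqueness. For convergence they invoke a lemma of \citet{mei2018}.

The best-known shorter route is that of \citet{chizat2022} and \citet{nitanda2022} for mean-field Langevin dynamics. See \citet{wang2024} for manifolds, and \citet{lu2023} for games with a finite ratio of time scales. This route combines an ``entropy sandwich'' with a uniform logarithmic Sobolev inequality, which in our setting comes from \citet{rothaus1981} and \citet{holley1987}. Its last step is very short. It takes as inputs a well-posed flow, a chain rule for the entropy, a minimizer, and an initial datum of finite entropy.

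The work closest to ours is \citet{chizat2025}. On the torus, they replace the logarithmic Sobolev inequality by two-sided density bounds, strong convexity in $L^2$, and the Poincar\'e inequality, and they note that this adapts to compact manifolds given suitable kernel bounds. Our inequalities (\ref{eq:diss}) and (\ref{eq:convex}), and the rate derived from them, follow their Lemmas 2.1 and 2.2. Their density bounds come from Girsanov's formula and sub-Gaussian estimates for Brownian bridges. Positivity and the energy identity are part of their definition of a flow, whose existence is a separate matter.

Our change of unknown is the classical ground-state transformation \citep[Section 4.9]{pavliotis2014}, whose time-dependent form is also known \citep[e.g.][]{ho2021}. \citet{kalise2025} apply it to McKean--Vlasov equations linearized at a stationary state. The series in Lemma~\ref{lm:heat} is the usual Dyson expansion of the Feynman--Kac formula, and freezing the coefficients to set up a fixed point is standard \citep{sznitman1991}. What we add is the use of the transformation along the nonlinear trajectory, where it supplies at once the analytic inputs that the convergence argument needs.

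\section{The quasistatic dynamics}\label{sec:dyn}
Let $\Omega$ be a compact connected Riemannian manifold without boundary, with its volume measure scaled to have mass one. Let $\cP(\Omega)$ be the set of its probability measures. We identify a measure with its density when it has one, and $\|\cdot\|_1$ also denotes the total variation norm. The hypothesis on the payoff is that of \citet{ma2022}.

\begin{assumption}\label{as:K}
$K\in C^\infty(\Omega\times\Omega)$.
\end{assumption}

For $\beta>0$ and $S(p)=\int p\log p$, the regularized payoff is
\[
J(p,q)=\iint K(x,y)\,p(dx)q(dy)+\beta^{-1}S(p)-\beta^{-1}S(q).
\]
A Nash equilibrium is a pair $(p^*,q^*)$ of finite entropy such that $J(p^*,q)\le J(p^*,q^*)\le J(p,q^*)$ for all $p,q\in\cP(\Omega)$. Put $U(x,q)=\int K(x,y)q(dy)$ and $V(y,p)=\int K(x,y)p(dx)$, and define the probability densities
\[
p[q]=\frac{e^{-\beta U(\cdot,q)}}{Z_p(q)},\qquad q[p]=\frac{e^{\beta V(\cdot,p)}}{Z_q(p)},
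\]
where $Z_p(q)$ and $Z_q(p)$ are the normalizing constants. The next proposition is standard. It does not assert that an equilibrium exists.

\begin{proposition}\label{prop:nash}
A pair $(p,q)$ is a Nash equilibrium if and only if
\begin{equation}\label{eq:fixed}
p=p[q],\qquad q=q[p].
\end{equation}
There is at most one such pair.
\end{proposition}

The quasistatic dynamics is the Wasserstein gradient flow of $F(p)=\beta^{-1}\log Z_q(p)+\beta^{-1}S(p)$. Differentiating under the integral shows that the first variation of $\beta^{-1}\log Z_q(p)$ is $U(\cdot,q[p])$. The dynamics therefore reads
\begin{equation}\label{eq:dyn}
\partial_tp_t=\beta^{-1}\Delta p_t+\nabla\cdot(p_t\nabla\Psi_t),\qquad \Psi_t=U(\cdot,q_t),\qquad q_t=q[p_t].
\end{equation}
Replacing $K$ by $\beta K$ and $p_t$ by $p_{\beta t}$ reduces everything to $\beta=1$. \emph{We take $\beta=1$ from now on}, except in the statements of the two theorems.

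Solutions are understood weakly. Write $L_t\phi=\Delta\phi-\nabla\Psi_t\cdot\nabla\phi$. A solution of the first equation in (\ref{eq:dyn}) is a weakly continuous curve of measures such that
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int\phi\,dp_t=\int(\partial_t+L_t)\phi\,dp_t
\end{equation}
for every time-independent $\phi\in C^\infty(\Omega)$. Solutions of the coupled system (\ref{eq:dyn}) take values in $\cP(\Omega)$. Call a function of $(t,x)$ \emph{regular} if it is jointly continuous together with its time derivative and all its space derivatives. By the product rule, (\ref{eq:weak}) extends to every regular $\phi$. Solutions of $\partial_tw=\Delta w+cw$ are defined in the same way, with $\Delta+c_t$ in place of $L_t$.

The following change of unknown removes the drift.

\begin{proposition}\label{prop:gauge}
Let $\Psi$ be any regular function. Then $p$ solves $\partial_tp=\Delta p+\nabla\cdot(p\nabla\Psi)$ if and only if $w=e^{\Psi/2}p$ solves
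\begin{equation}\label{eq:gauge}
\partial_tw=\Delta w+cw,\qquad\text{where}\quad c=\tfrac12\partial_t\Psi+\tfrac12\Delta\Psi-\tfrac14|\nabla\Psi|^2 .
\end{equation}
\end{proposition}

\section{Convergence analysis}\label{sec:conv}
We can now state the theorem of \citet{ma2022}, with a stronger mode of convergence.

\begin{theorem}[{\bf main theorem}]\label{thm:main}
Let Assumption~\ref{as:K} hold and let $\beta>0$. The game has a unique Nash equilibrium $(p^*,q^*)$, and it satisfies (\ref{eq:fixed}). For every $p_0\in\cP(\Omega)$, the dynamics (\ref{eq:dyn}) has a unique solution $(p_t,q_t)_{t\ge0}$. As $t\to\infty$, $p_t\to p^*$ in $L^2$ and $q_t\to q^*$ uniformly. In particular, both converge weakly.
\end{theorem}

\begin{remark}
An initial value $q_0$ plays no role, because $p_t$ determines $q_t$. Weak continuity in time does not restrict the uniqueness statement: for any distributional solution in $\cP(\Omega)$, each map $t\mapsto\int\phi\,dp_t$ has a bounded derivative, so there is a weakly continuous version. Connectedness is implicit in the original statement and cannot be dropped. On two disjoint circles with $K=0$, each circle keeps its initial mass, whereas $p^*$ is uniform.
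\end{remark}

\paragraph{Proof sketch}
The proof consists of three lemmas, all proved in full in the appendix. The first concerns the linear heat equation with a potential.

\begin{lemma}\label{lm:heat}
Let $c\in C([0,T]\times\Omega)$ and let $w_0$ be a finite nonnegative measure. Then $\partial_tw=\Delta w+cw$ has exactly one solution starting from $w_0$, and it is nonnegative. If $\tilde w$ is the solution for another continuous potential $\tilde c$ and the same $w_0$, then
\begin{equation}\label{eq:comp}
w_t\le\exp\Big(\int_0^t\|c_s-\tilde c_s\|_\infty\,ds\Big)\,\tilde w_t .
\end{equation}
If $c$ has bounded space derivatives of every order, then $w$ is regular for $t>0$.
\end{lemma}

To solve the nonlinear equation, we prescribe the velocity $\partial_tV(\cdot,p_t)$, which determines $c$, and look for a fixed point. Inequality (\ref{eq:comp}) gives the contraction estimate. With $\tilde c=0$, the same inequality compares $p_t$ with the heat kernel.

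\begin{lemma}\label{lm:solution}
For every $p_0\in\cP(\Omega)$, the dynamics (\ref{eq:dyn}) has a unique solution, and $p$ is regular for $t>0$. There is a constant $M$, depending only on $\Omega$ and $K$, such that $M^{-1}\le p_t\le M$ for all $t\ge1$.
\end{lemma}

On densities bounded by $M$, the free energy is strongly convex in $L^2$. Since it decreases, the whole trajectory after time $t$ stays in a ball around $p_t$ whose radius is controlled by the dissipation at time $t$. The dissipation is integrable, so some of these balls are arbitrarily small.

\begin{lemma}\label{lm:conv}
For every solution of (\ref{eq:dyn}), $p_t$ converges in $L^2$ and $q_t$ converges uniformly. The pair of limits satisfies (\ref{eq:fixed}).
\end{lemma}

By Proposition~\ref{prop:nash}, this pair is a Nash equilibrium and there is no other. Together with Lemma~\ref{lm:solution}, this proves Theorem~\ref{thm:main}. The same inequalities also give a rate.

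\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:K}, there are $C,\gamma>0$, depending only on $\Omega$, $K$ and $\beta$, such that for every $p_0\in\cP(\Omega)$ and $t\ge\beta$,
\[
\|p_t-p^*\|_2+\|q_t-q^*\|_\infty\le Ce^{-\gamma t}.
\]
\end{theorem}

\section{Discussion}
We have proved the convergence theorem for the quasistatic dynamics, including well-posedness and the existence of the equilibrium, from basic properties of the Laplacian. The table shows what each route uses for the four tasks listed in the introduction.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{1.7cm}p{2.7cm}p{2.9cm}p{2.8cm}p{2.5cm}}
\hline
Task & \citet{ma2022} & Log-Sobolev route & \citet{chizat2025} & This paper\\
\hline
Unique flow & JKO scheme; uniqueness cited & cited & taken as given & inequality (\ref{eq:comp})\\
Regularity & cited & Wasserstein chain rule & part of the definition & (\ref{eq:comp}) and Duhamel's formula\\
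Equilibrium & direct method, optimality condition & direct method, optimality condition & weak compactness & limit of the flow\\
Convergence & lemma of \citet{mei2018} & log-Sobolev, Holley--Stroock, sandwich & Girsanov, bridge estimates, Poincar\'e & (\ref{eq:comp}) and Poincar\'e\\
\hline
\end{tabular}
\end{center}

The earlier methods keep advantages outside this theorem. The logarithmic Sobolev route gives a better rate for large $\beta$ and applies on noncompact spaces. The density bounds of \citet{chizat2025} need only a bounded drift, while ours use bounds on $\Delta\Psi$ and $\partial_t\Psi$.

Our convergence step depends on the decrease of $F$, and hence on the second player being at equilibrium. It does not cover descent-ascent with equal speeds. That dynamics is locally stable \citep{seo2026,wang2026}, but can oscillate on $\mathbb{R}^2$ \citep{mourrat2026}.

\appendix
\section{Proofs for Section~\ref{sec:dyn}}

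\subsection{Proof of Proposition~\ref{prop:nash}}
Let $H$ denote relative entropy, which is nonnegative and vanishes only when its arguments agree. By the definitions,
\begin{equation}\label{eq:gibbs}
J(p,q)=F(p)-H(q\,|\,q[p])=H(p\,|\,p[q])-\log Z_p(q)-S(q).
\end{equation}
So $q[p]$ and $p[q]$ are the unique best responses, which is the first claim. If $(p,q)$ and $(\tilde p,\tilde q)$ are equilibria, then
\[
J(p,q)\le J(\tilde p,q)\le J(\tilde p,\tilde q)\le J(p,\tilde q)\le J(p,q).
\]
Hence $\tilde p$ is also a best response to $q$. Thus $\tilde p=p$, and $\tilde q=q[p]=q$. \qed

\subsection{Proof of Proposition~\ref{prop:gauge}}
The map $f\mapsto\phi=e^{\Psi/2}f$ is a bijection of the regular functions, and $\int\phi\,dp_t=\int f\,dw_t$. On expanding, the terms in $\nabla\Psi\cdot\nabla f$ cancel and leave
\[
(\partial_t+\Delta-\nabla\Psi\cdot\nabla)(e^{\Psi/2}f)=e^{\Psi/2}(\partial_t+\Delta+c)f .
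\]
The two weak formulations are therefore the same. \qed

\section{Proof of Theorem~\ref{thm:main}}
We use three textbook facts about a compact connected manifold without boundary \citep{grigoryan2009,taylor2011}.
\begin{itemize}
\item[(F1)] For $t>0$, the heat semigroup $P_t=e^{t\Delta}$ has a smooth, symmetric, strictly positive kernel $h_t$, and $P_t1=1$. For smooth $\phi$, the function $P_t\phi$ is smooth on $[0,\infty)\times\Omega$.
\item[(F2)] The norm $\|f\|_{H^k}=\|(1-\Delta)^{k/2}f\|_2$ is equivalent to the usual Sobolev norm, and $H^k$ embeds in $C^j$ for $k>j+\frac12\dim\Omega$.
\item[(F3)] There is $\lambda>0$ such that $\|\nabla f\|_2^2\ge\lambda\|f\|_2^2$ for all smooth $f$ of mean zero.
\end{itemize}

\subsection{Proof of Lemma~\ref{lm:heat}}
\emph{Existence and uniqueness.} The equation is equivalent to Duhamel's formula
\begin{equation}\label{eq:duhamel}
w_t=P_tw_0+\int_0^tP_{t-s}(c_sw_s)\,ds .
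\end{equation}
In one direction, use the test function $s\mapsto P_{t-s}\phi$. In the other, integrate (\ref{eq:duhamel}) against $\phi$ and differentiate in $t$. Since $P_t$ does not increase total variation, the $n$-th power of the integral operator in (\ref{eq:duhamel}) has norm at most $(T\|c\|_\infty)^n/n!$ on weakly continuous curves normed by $\sup_t\|w_t\|_1$. So there is exactly one solution, namely
\[
w_t=P_tw_0+\sum_{n\ge1}\int_{0<s_1<\dots<s_n<t}P_{t-s_n}c_{s_n}P_{s_n-s_{n-1}}\cdots c_{s_1}P_{s_1}w_0\;ds_1\cdots ds_n .
\]

\emph{Comparison.} For $c\ge0$, every term is nonnegative and nondecreasing in $c$. Adding a continuous function $a(t)$ to $c$ multiplies the solution by $\exp\int_0^ta$. Taking $a$ to be a large constant shows that $w$ is nonnegative and nondecreasing in $c$ for potentials of any sign. Now (\ref{eq:comp}) follows from $c_t\le\tilde c_t+\|c_t-\tilde c_t\|_\infty$.

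\emph{Regularity.} We claim that $\|w_t\|_{H^k}$ is bounded on $[\epsilon,T]$ for all $k\ge0$ and $\epsilon>0$. For $k=0$, this holds because $0\le w_t\le e^{t\|c\|_\infty}P_tw_0$ by (\ref{eq:comp}). The spectral theorem gives $\|P_\tau f\|_{H^{k+1}}\le(1+\tau^{-1/2})\|f\|_{H^k}$, and multiplication by $c_s$ is bounded on $H^k$ uniformly in $s$. As $\tau^{-1/2}$ is integrable at $0$, formula (\ref{eq:duhamel}) started at time $\epsilon/2$ carries the claim from $k$ to $k+1$. Thus, on $[\epsilon,T]$, the curve $w$ is bounded in every $C^j$. Being weakly continuous, it is continuous in every $C^j$ by the Arzel\`a--Ascoli theorem. The equation then shows that $\partial_tw$ exists and is continuous. \qed

\subsection{Proof of Lemma~\ref{lm:solution}}
\emph{The fixed-point problem.} Fix $T>0$, put $B=\|\Delta_xK\|_\infty+\|\nabla_xK\|_\infty^2$, and let $\cB$ be the closed ball of radius $B$ in $C([0,T]\times\Omega)$. For $v\in\cB$, define
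\[
V_t=V(\cdot,p_0)+\int_0^tv_s\,ds,\qquad q_t=\frac{e^{V_t}}{\int e^{V_t}},\qquad\Psi_t=U(\cdot,q_t).
\]
Then $\Psi$ is regular, and
\begin{equation}\label{eq:qdot}
\partial_t\Psi_t=U(\cdot,\partial_tq_t),\qquad \partial_tq_t=q_t\Big(v_t-\int v_tq_t\Big),\qquad\|\partial_tq_t\|_1\le2B .
\end{equation}
Space derivatives of $U$ fall on $K$, so $\|U(\cdot,g)\|_{C^k}\le C_k\|g\|_1$. Hence the potential $c$ in (\ref{eq:gauge}) has bounded space derivatives of every order, and $|c|\le A$ for a constant $A$ that does not depend on $v$, $p_0$ or $T$.

By Proposition~\ref{prop:gauge} and Lemma~\ref{lm:heat}, the linear equation (\ref{eq:weak}) with this $\Psi$ has a unique solution $p=e^{-\Psi/2}w$ starting from $p_0$. It is nonnegative, it is regular for $t>0$, and it has mass one (take $\phi=1$). Set
\[
(\cT v)_t(y)=\partial_tV(y,p_t)=\int L_tK(\cdot,y)\,dp_t ,
\]
where the second equality is (\ref{eq:weak}) with $\phi=K(\cdot,y)$. The right side is continuous in $(t,y)$ and bounded by $B$, so $\cT$ maps $\cB$ to itself.

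If $\cT v=v$, then $V_t=V(\cdot,p_t)$, so $q_t=q[p_t]$ and $p$ solves (\ref{eq:dyn}). Conversely, let $p$ solve (\ref{eq:dyn}). The same test function shows that $v_t=\partial_tV(\cdot,p_t)$ lies in $\cB$. This $v$ produces $q_t=q[p_t]$, hence the given $p$ by linear uniqueness, so $\cT v=v$. It therefore suffices to show that $\cT$ has exactly one fixed point.

\emph{Contraction.} For probability measures $\mu,\nu$ and $\eta\ge0$,
\begin{equation}\label{eq:tv}
\mu\le e^\eta\nu\quad\Longrightarrow\quad\|\mu-\nu\|_1\le2\eta,
\end{equation}
because $\mu-\nu$ has mass zero and $\mu-\nu\le(1-e^{-\eta})\mu\le\eta\mu$. Take $v,\tilde v\in\cB$ and put $\delta(t)=\int_0^t\|v_s-\tilde v_s\|_\infty ds$. Below, $C$ denotes constants depending only on $\Omega$, $K$ and $T$. Since $|V_t-\tilde V_t|\le\delta(t)$, we have $q_t\le e^{2\delta(t)}\tilde q_t$, and so $\|q_t-\tilde q_t\|_1\le4\delta(t)$. By (\ref{eq:qdot}) and (\ref{eq:gauge}),
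\[
\|\Psi_t-\tilde\Psi_t\|_{C^2}\le C\delta(t),\qquad\|c_t-\tilde c_t\|_\infty\le C\big(\delta(t)+\delta'(t)\big).
\]
Now $w_0=\tilde w_0$ and $\int_0^t(\delta+\delta')\le(T+1)\delta(t)$, so (\ref{eq:comp}) gives $p_t\le e^{C\delta(t)}\tilde p_t$. By (\ref{eq:tv}),
\[
\|(\cT v)_t-(\cT\tilde v)_t\|_\infty\le B\|p_t-\tilde p_t\|_1+C\|\Psi_t-\tilde\Psi_t\|_{C^1}\le C\int_0^t\|v_s-\tilde v_s\|_\infty\,ds .
\]
Thus $\cT^n$ has Lipschitz constant at most $(CT)^n/n!$, and $\cT$ has a unique fixed point. Since $T$ is arbitrary, (\ref{eq:dyn}) has a unique solution on $[0,\infty)$.

\emph{Density bounds.} Let $t\ge1$. Apply (\ref{eq:comp}) on $[t-1,t]$ to the potentials $c$ and $0$, in both orders:
\[
e^{-A}P_1w_{t-1}\le w_t\le e^{A}P_1w_{t-1}.
\]
Since $|\Psi|\le\|K\|_\infty$ and $p_{t-1}$ has mass one, this gives
\[
e^{-A-\|K\|_\infty}\min h_1\le p_t\le e^{A+\|K\|_\infty}\max h_1 .
\]
Both bounds are positive and finite by (F1). \qed

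\subsection{Proof of Lemma~\ref{lm:conv}}
Let $\cD$ be the set of probability densities with values in $[M^{-1},M]$. It is closed in $L^2$, it contains $p_t$ for $t\ge1$, and $F$ is bounded on it. For $p\in\cD$, let $u[p]$ be the function $\log p+U(\cdot,q[p])$ minus its mean. The dynamics reads $\partial_tp_t=\nabla\cdot(p_t\nabla u[p_t])$. For $t\ge1$ the solution is regular and positive, so integration by parts and (F3) give
\begin{equation}\label{eq:diss}
\frac{d}{dt}F(p_t)=\int u[p_t]\,\partial_tp_t=-\int p_t\,|\nabla u[p_t]|^2\le-\frac{\lambda}{M}\|u[p_t]\|_2^2 .
\end{equation}
As $F$ is bounded on $\cD$, it follows that $\inf_{t\ge1}\|u[p_t]\|_2=0$.

Let $p,r\in\cD$. By (\ref{eq:gibbs}), $F(r)\ge J(r,q[p])$ and $F(p)=J(p,q[p])$. Also $(z\log z)''\ge1/M$ on $(0,M]$, and $r-p$ has mean zero. Therefore
\begin{equation}\label{eq:convex}
F(r)-F(p)\ge\int U(\cdot,q[p])(r-p)+S(r)-S(p)\ge\int u[p]\,(r-p)+\frac1{2M}\|r-p\|_2^2 .
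\end{equation}
Take $p=p_t$ and $r=p_s$ with $s\ge t\ge1$. The left side is at most $0$, so the Cauchy--Schwarz inequality gives
\[
\sup_{s\ge t}\|p_s-p_t\|_2\le2M\|u[p_t]\|_2 .
\]
The right side has infimum zero. Hence $p_t$ is Cauchy in $L^2$ and converges to some $p^*\in\cD$.

Because $K$ is bounded, $p\mapsto q[p]$ is Lipschitz from $\cD\subset L^2$ to $L^\infty$. So $q_t\to q^*:=q[p^*]$ uniformly. The logarithm is Lipschitz on $[M^{-1},M]$, so also $u[p_t]\to u[p^*]$ in $L^2$. By (\ref{eq:diss}), $\|u[p_t]\|_2^2$ is integrable on $[1,\infty)$, which forces $u[p^*]=0$. This says that $p^*=p[q^*]$, and (\ref{eq:fixed}) holds. \qed

\section{Proof of Theorem~\ref{thm:rate}}
After the reduction to $\beta=1$, the range $t\ge\beta$ becomes $t\ge1$. Put $g(t)=F(p_t)-F(p^*)$. Apply (\ref{eq:convex}) to $p^*$ and $p_t$ in both orders. Using $u[p^*]=0$ for the lower bound and Young's inequality for the upper bound, we get
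\[
\frac1{2M}\|p_t-p^*\|_2^2\le g(t)\le\frac M2\|u[p_t]\|_2^2 .
\]
With (\ref{eq:diss}) this gives $g'\le-2\lambda M^{-2}g$, and $g(1)\le2\|K\|_\infty+\log M$. Hence $\|p_t-p^*\|_2\le Ce^{-\lambda t/M^2}$. The bound for $q_t$ follows from the Lipschitz continuity of $p\mapsto q[p]$. \qed

\end{document}
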